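\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\def\PA{{\sf PA}}
\def\GL{{\sf GL}}
\def\Sol{{\sf S}}
\def\GLq{{\sf GL}_{q}}
\def\Sq{{\sf S}_{q}}
\def\Fm{\mbox{\it Fm}}
\def\Prf{\mbox{\it Prf}}
\def\Prov{\mbox{\it Pr}}
\def\sub{\mbox{\it sub}}
\def\app{\mbox{\it app}}
\def\Val{\mbox{\it Val}}
\def\Th{\mbox{\it Th}}
\def\Imp{\mbox{\it Imp}}
\def\Name{\mbox{\it Name}}
\def\pr{\!:\!}
\def\qt#1{\lceil #1\rceil}
\def\Sk{{\cal S}}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{defin}[theo]{Definition}

\def\proof{\par\smallskip\noindent {\it Proof. }}
\def\qed{\hfill$\lhd$\par\medskip}

\title{On the decidability of the logic of G\"odel's proof predicate with quantifiers
over proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the logic of assertions ``$x$ is a proof of $F$'' with unrestricted quantifiers
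over proofs. The assertions refer to the standard single-conclusion proof predicate of
Peano arithmetic, with a monotone G\"odel numbering and a quotation convention that
commutes with the substitution of numerals. A decidable Kripke-style semantics for such a
language was proposed by R.~Yavorskiy, who left its arithmetical completeness open. We
describe the arithmetical logic directly. For the language without operations on proofs
we give a calculus that is sound and complete for truth under all arithmetical
interpretations, and we prove that both the always true and the always provable formulas
form decidable sets. Once the sharp application operation is added, the always true
formulas are no longer recursively enumerable.
\end{abstract}

\section{Introduction}
Justification logic replaces the statement ``$F$ is provable'' by assertions $x\pr F$,
``$x$ is a proof of $F$'' (see \cite{ArtBSL}). The link between the two is a quantifier,
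since provability is $\exists x\; x\pr F$. The same quantifier defines belief and
knowledge in the justification models of \cite{ArtEMJ}. It is usually kept in the
metalanguage. Here we put it into the language, allow it to be nested freely with proof
assertions, and determine the resulting laws for the principal example, the derivations
of Peano arithmetic $\PA$.

This example has two properties that were singled out in \cite{ArtEMJ}. It is {\em
injective}: a derivation has only one conclusion. It also carries a {\em sharp}
application: $x\cdot y$ proves $G$ exactly when $x$ proves $F\to G$ and $y$ proves $F$
for some $F$. V.~Krupski \cite{Kru17} axiomatized the quantifier-free logic of all sharp
injective basic justification models and proved its decidability. We shall see that in
the presence of quantifiers the two properties act in opposite directions.

The following is known about the arithmetical semantics. Solovay \cite{Sol} described
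the formulas in which proofs occur only in the combination $\exists x\;x\pr F$. Artemov
and Strassen \cite{ArtStr} described the quantifier-free logic of G\"odel's proof
predicate, and Artemov \cite{Art94} joined proof assertions with the provability
modality. Quantifiers tend to destroy results of this kind. Predicate provability logic
is not recursively enumerable (Vardanyan \cite{Var}). Yavorskiy \cite{Yav02} studied
quantifiers over proofs and obtained non-axiomatizability results for classes of proof
predicates. For the fixed standard predicate he proved decidability under two
restrictions: no quantifier occurs in the scope of a proof assertion, and the
interpretations are injective \cite{Yav03}. Later he proposed a Kripke-style semantics
with a decidable set of valid formulas and left its arithmetical completeness open
\cite{Yav05}. As far as we know, neither an axiomatization nor a decision procedure for
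the full arithmetical logic has been available.

We prove the following, for the interpretations defined in Section \ref{ARITH}.
\begin{itemize}
\item In the language without operations on proofs, an explicit calculus $\Sq$ derives
exactly the formulas that are true under all interpretations (Theorem \ref{COMPLETE}).
This set is decidable, and so is the set of formulas provable under all interpretations
(Corollary \ref{DECIDABLE}). Neither restriction of \cite{Yav03} is needed.

\item With sharp application, the set of always true formulas is not recursively
enumerable, even without propositional letters (Theorem \ref{SHARP}).
\end{itemize}
We do not use the Kripke-style models of \cite{Yav05} and make no claim about their
completeness.

The proof adapts two tools of \cite{Kru17}, references and unification (see also
\cite{KruAPAL}, \cite{KruTCS}). By the injective property, the proofs mentioned in the
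conclusion of $x$ are functions of $x$. We show that quantifiers can be eliminated in
terms of these functions, much as in term algebras \cite{Mal}. The difference is that a
proof with a prescribed conclusion exists only when that conclusion is provable, and this
condition again contains quantifiers over proofs. The elimination requires that a letter
does not accidentally denote another formula under consideration. Each such coincidence
is removed by a unification step, which lowers the number of letters. In the end only
finitely many propositional modal formulas remain, and Solovay's theorem applies to them.

\section{Preliminaries}
\subsection{The language}
The language $L$ has propositional letters $p,q,\ldots$, proof variables $x,y,\ldots$ and
formulas
$$
\Fm ::= \bot\mid p\mid x=y\mid \Fm\to\Fm\mid x\pr\Fm\mid\forall x\,\Fm .
$$
The free variables of $x\pr F$ are $x$ and the free variables of $F$. Formulas that
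differ in the names of bound variables are different, as they are for an actual proof
predicate. The other connectives and $\exists$ are abbreviations, and $\top$ is
$\bot\to\bot$. Put
$$
\Box F:=\exists u\; u\pr F,\qquad
F\doteq G:=\exists u\,\bigl(u\pr(F\to\top)\wedge u\pr(G\to\top)\bigr),
$$
where $u$ is the first variable not occurring in the formulas involved. The second
formula will say that $F$ and $G$ denote the same sentence.

The language $L^{+}$ also allows numerals in place of free occurrences of variables. By
$F[\vec n]$ we denote the result of substituting numerals $\vec n$ for all free variables
of $F$.

{\em Modal formulas} are those built from letters by $\bot,\to,\Box$. As usual, $\GL$ is
the G\"odel--L\"ob logic, and $\Sol$ is the closure under {\em Modus ponens} of the
theorems of $\GL$ and all modal formulas $\Box M\to M$.

\subsection{Arithmetical interpretations}\label{ARITH}
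We formulate $\PA$ with the logical symbols $\bot,\to,\forall,=$, with symbols and
defining equations for all primitive recursive functions, and with one more binary symbol
$\sub$, defined below. Its variables are the proof variables of $L$. The G\"odel number
of an expression $e$ is $\#e$. The numbering is a usual {\em monotone} one: provably in
$\PA$, $\#e$ exceeds the numbers of the proper parts of $e$ and the values of the
numerals in $e$.

G\"odel's predicate $\Prf(x,y)$ says that $x$ codes a derivation whose last line is the
sentence with the number $y$. We write it as an equation $f(x,y)=0$ with a primitive
recursive symbol $f$, and put $\Prov(y):=\exists x\,\Prf(x,y)$. Besides the derivability
conditions, $\PA$ proves
\begin{equation}\label{PRF}
\begin{array}{c}
\Prf(x,y)\wedge\Prf(x,z)\to y=z,\qquad \Prf(x,y)\to y\le x,\\[3pt]
\Prf(x,y)\to\exists x'>x\;\Prf(x',y).
\end{array}
\end{equation}

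An injective predicate is sensitive to the literal form of sentences, so the quotation of
open formulas must be fixed exactly. We arrange that a numerical instance of $x\pr y\pr
p$ receives the translation it has in the quantifier-free logic of proofs, with numerals
at both levels.

Let $\psi$ be an arithmetical formula with free variables $y_1,\ldots,y_k$, listed in the
standard order. Its {\em quotation} $\qt\psi$ is the numeral $\#\psi$ if $k=0$, and the
term $\sub(\#\psi,\langle y_1,\ldots,y_k\rangle)$ otherwise. Define $\psi\{y:=n\}$ by
recursion on $\#\psi$. Every quotation $\qt\chi$ in $\psi$ that contains a free
occurrence of $y$ is replaced by $\qt{\chi\{y:=n\}}$, and the remaining free occurrences
of $y$ are replaced by the numeral $n$. The defining axiom of $\sub$ identifies it with a
primitive recursive function for which
$$
\sub(\#\psi,\langle n_1,\ldots,n_k\rangle)=\#\bigl(\psi\{y_1:=n_1\}\ldots\{y_k:=n_k\}\bigr).
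$$
The definition uses only the code of the symbol $\sub$, so it is not circular.

\begin{defin}\label{INTERP}\rm
An {\em interpretation} $\sigma$ assigns an arbitrary arithmetical sentence $p^\sigma$ to
each letter $p$. It extends to $L^{+}$ by leaving $\bot$ and equations unchanged,
commuting with $\to$ and $\forall x$, and setting
$$
(t\pr F)^\sigma:=\Prf(t,\qt{F^\sigma}).
$$
A formula $F$ of $L$ is {\em valid} if $F[\vec n]^\sigma$ is true for all $\sigma$ and
$\vec n$. It is {\em provably valid} if $\PA\vdash F[\vec n]^\sigma$ for all $\sigma$ and
$\vec n$.
\end{defin}

Thus $F$ is provably valid iff $\Box F$ is valid. For example, $\forall x\,\neg\,
x\pr\bot$ is valid but not provably valid, whereas $\forall x\,\Box\neg\, x\pr\bot$ is
provably valid.

\begin{lem}\label{SYNTAX}
Let $\sigma$ be an interpretation and let $F,G$ be formulas of $L^{+}$.
\begin{enumerate}
\item[\rm(a)] $F^\sigma$ has the same free variables as $F$, and $F^\sigma\{y:=n\}$ is
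$F[n/y]^\sigma$. In particular, the value of $\qt{F^\sigma}$ at $\vec n$ is $\#F[\vec
n]^\sigma$.

\item[\rm(b)] $F[\vec n]^\sigma$ is equivalent in $\PA$ to the ordinary instance
$F^\sigma(\vec n)$.

\item[\rm(c)] $\#F^\sigma$ exceeds the values of the numerals in $F$ and the numbers
$\#H^\sigma$ for all proper subformulas $H$ of $F$.

\item[\rm(d)] Suppose that $F^\sigma=G^\sigma$ and that neither $F$ nor $G$ is a letter.
Then $F$ and $G$ have the same main symbol ($\bot$, $=$, $\to$, $:$ or $\forall x$), the
same variables or numerals as its immediate arguments, and the same translations of
corresponding immediate subformulas.
\end{enumerate}
For fixed $\sigma,F,G$, these facts about their full and partial numerical instances are
provable in $\PA$, uniformly in the substituted numbers.
\end{lem}
\proof Items (a) and (c) follow by induction on $F$. For (c), note that $(t\pr H)^\sigma$
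contains the numeral $\#H^\sigma$. Item (d) holds because the clauses of Definition
\ref{INTERP} produce formulas of different shapes, and $\psi$ can be recovered from the
term $\qt\psi$.

For (b), induction on $\#\chi$ shows that the operations $\{y:=n\}$ for distinct
variables commute. Hence $\PA$ proves that $\qt\chi$, with $n$ substituted for $y$ in the
ordinary way, equals $\qt{\chi\{y:=n\}}$. So $\psi\{y:=n\}$ arises from the ordinary
instance of $\psi$ by replacing terms with provably equal terms.

All these inductions concern primitive recursive operations on expressions and can be
carried out in $\PA$. \qed

By (a) and (b), $\Prov(\qt{F^\sigma})$ is provably equivalent to the provability of the
ordinary numerical instance of $F^\sigma$. So the derivability conditions, formalized
L\"ob's theorem and provable $\Sigma_1$-completeness hold for it, with free variables.

On modal formulas, Definition \ref{INTERP} gives the usual provability interpretation up
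to provable equivalence. We use Solovay's second theorem (\cite{Sol}, see also
\cite{Boo}): {\em the logic $\Sol$ is decidable, and a modal formula is valid iff it is
derivable in $\Sol$.}

\subsection{Unification}
The {\em skeleton} of a formula is obtained by replacing each free occurrence of a
variable with a hole $\circ$. If $S$ is a skeleton with $k\ge 0$ holes, then
$S(y_1,\ldots,y_k)$ is the result of filling them from left to right. This notation
presupposes that no $y_i$ becomes bound. We regard formulas and skeletons as written in
prefix notation, with $\forall x$ as a single symbol. The number of symbols in $S$ is
$|S|$.

\begin{defin}\rm
The formula $U(F,G)$, one step of the unification of $F$ and $G$, is defined by three
cases.
\begin{enumerate}
\item If $F=S(\vec y)$ and $G=S(\vec z)$ for one skeleton $S$, it is $\bigwedge_i
y_i=z_i$.

\item Suppose that the skeletons differ, and consider the first place where they do.
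Suppose that one of $F,G$ has a letter $p$ there and the other has a subformula $H$, that
$p$ does not occur in $H$, and that no free variable of $H$ is bound from outside $H$.
Then it is $p\doteq H$. (If both have letters there, take $p$ from $F$.)

\item In all other cases it is $\bot$.
\end{enumerate}
\end{defin}

\section{The logics $\GLq$ and $\Sq$}
The calculus $\GLq$ in the language $L$ has the following axioms.

\begin{description}
\item[(A0)] The axiom schemes of classical predicate logic with equality, for all
formulas of $L$.

\item[(A1)] $\Box(F\to G)\to(\Box F\to\Box G)$, \quad $\Box(\Box F\to F)\to\Box F$.
\hfill (Provability)

\item[(A2)] $x\pr F\wedge x\pr G\to F\doteq G$. \hfill (Injectivity)

\item[(A3)] $F\doteq G\to(H[F/p]\to H[G/p])$, \hfill (Replacement)\\
if no free variable of $F$ or $G$ becomes bound.

\item[(A4)] $F\doteq G\to U(F,G)$. \hfill (Unification)

\item[(A5)] $\neg(x_1\pr F_1\wedge\ldots\wedge x_n\pr F_n)$, \hfill (Monotonicity)\\
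if $n\ge1$, $x_{i+1}$ is free in $F_i$ for $i<n$, and $x_1$ is free in $F_n$.

\item[(A6)] $\Box F\to\exists u\,(u\pr F\wedge u\ne y_1\wedge\ldots\wedge u\ne y_n)$,
\hfill (Padding)\\
if $u$ is not free in $F$ and is not among the $y_i$.

\item[(A7)] $D\to\Box D$, \hfill (Stability)\\
if $D$ is $x\ne y$, or $x\pr F$, or $\forall\vec y\,\neg\,x\pr F$ with $x$ not among
$\vec y$.
\end{description}

\noindent{\bf Inference rules:} {\em Modus ponens}, generalization $F\vdash\forall x\,F$,
and necessitation $F\vdash\Box F$.

\medskip
The axioms of $\Sq$ are the theorems of $\GLq$ and all formulas $\Box F\to F$. Its rules
are {\em Modus ponens} and generalization.

Axioms (A2)--(A4) are a stepwise form of the unification axioms of \cite{ArtStr},
\cite{KruAPAL}, \cite{Kru17}. Monotonicity comes from \cite{ArtStr}, and the stability of
proof assertions from \cite{Art94}.

\begin{theo}\label{SOUND}
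If $\GLq\vdash F$, then $\PA\vdash F^\sigma$ for every interpretation $\sigma$. If
$\Sq\vdash F$, then $F$ is valid.
\end{theo}
\proof The second statement follows from the first one and the soundness of $\PA$. We
check the first.

Case (A0). Let $y$ be free for $x$ in $F$. Then $F[y/x]^\sigma$ is provably equivalent to
$F^\sigma[y/x]$, because corresponding quotations have equal values by Lemma
\ref{SYNTAX}(a). So the translations of these axioms are equivalent to laws of predicate
logic.

Axioms (A1) and necessitation follow from the derivability conditions and L\"ob's
theorem, and (A6) follows from (\ref{PRF}). By (\ref{PRF}) and Lemma \ref{SYNTAX}(c),
$\PA$ proves $(x\pr F)^\sigma\to y<x$ whenever $y$ is free in $F$. This gives (A5). It
also bounds the non-vacuous quantifiers $\forall\vec y$ in (A7), so (A7) follows from
provable $\Sigma_1$-completeness.

Provably in $\PA$, every sentence of the form $\alpha\to\top$ has a proof. Together with
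(\ref{PRF}) this gives
$$
\PA\vdash (F\doteq G)^\sigma\leftrightarrow\qt{F^\sigma}=\qt{G^\sigma},
$$
and (A2) follows.

Case (A4). Argue in $\PA$ and suppose that instances of $F$ and $G$ have the same
translation. If the skeletons are equal, descend to each hole by Lemma \ref{SYNTAX}(d).
The two numerals found there are equal. Otherwise descend to the first place where the
skeletons differ. The expressions found there have the same translation. By (d) they
cannot be a numeral and a bound variable, two different bound variables, or two formulas
neither of which is a letter. So they are a letter $p$ and a partial instance of some
$H\ne p$. Since $p^\sigma$ is closed, no free variable of $H$ is bound from outside. By
(c), $p$ does not occur in $H$. Thus $U(F,G)$ is $p\doteq H$, and it holds.

Case (A3). First we show by induction on $F$ that for all $G$
\begin{equation}\label{SAME}
\PA\vdash\qt{F^\sigma}=\qt{G^\sigma}\to(F^\sigma\leftrightarrow G^\sigma).
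\end{equation}
If one of $F,G$ is a letter $p$, the equation bounds the free variables of the other by
the standard number $\#p^\sigma$. Finitely many numerical instances remain. In each of
them either the equation is refutable, or the equivalence follows from Lemma
\ref{SYNTAX}(b). If neither formula is a letter, apply (d). For $\bot$, equations and
proof assertions the claim is immediate, and for implications it follows from the
induction hypothesis. For $F=\forall z\,F_1$ and $G=\forall z\,G_1$, the instances of
$F_1$ and $G_1$ with $z$ left free have the same translation. By (a),
$\qt{F_1^\sigma}=\qt{G_1^\sigma}$ holds for all $z$, and the induction hypothesis
applies.

Now we prove by induction on $H$ that $\qt{F^\sigma}=\qt{G^\sigma}$ provably implies
$H[F/p]^\sigma\leftrightarrow H[G/p]^\sigma$. The case $H=p$ is (\ref{SAME}). Let $H=x\pr
H_1$. The translation of a formula depends on a subformula only through the translation
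of that subformula, so the quotations of $H_1[F/p]^\sigma$ and $H_1[G/p]^\sigma$ have
equal values. The remaining cases are predicate logic. \qed

\section{References and quantifier elimination}
Throughout this section $F$ is a fixed closed formula, and modal formulas contain only
letters of $F$. Let $\Sk$ be the finite set of skeletons of the subformulas of $F$. If
the skeleton of a formula is in $\Sk$, then so are the skeletons of all its subformulas.
Let $\Theta:=\forall w\,\top$, where $w$ does not occur in $F$.

A {\em critical pair} $(p,T)$ consists of a letter $p$ of $F$ and a skeleton
$T\in\Sk\cup\{\Theta\}$ in which $p$ does not occur. Put
$$
\Gamma_F:=\bigwedge_{(p,T)\ \rm critical}\forall\vec z\;\neg\,(p\doteq T(\vec z)),
$$
where $\vec z$ is a list of distinct new variables. The empty conjunction is $\top$.

\begin{theo}\label{NORMAL}
Given a closed formula $F$, one can compute a modal formula $M_F$ such that
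$\GLq\vdash\Gamma_F\to(F\leftrightarrow M_F)$.
\end{theo}

Write $\vdash_F G$ for $\GLq\vdash\Gamma_F\to G$. In this section two formulas are {\em
equivalent} if their equivalence is derivable in this sense.

\begin{lem}\label{NEC}
The relation $\vdash_F$ is closed under all three rules of $\GLq$.
\end{lem}
\proof Since $\Gamma_F$ is closed, only necessitation needs an argument. It suffices to
derive $C\to\Box C$ for each conjunct $C=\forall\vec z\,\neg(p\doteq T(\vec z))$. Take a
new variable $x$ and let $D:=\forall\vec z\,\neg\,x\pr(T(\vec z)\to\top)$. The definition
of $\doteq$ and (A3) give
$$
\GLq\vdash x\pr(p\to\top)\to(C\leftrightarrow D).
$$
So $x\pr(p\to\top)\wedge C$ implies $\Box(x\pr(p\to\top))\wedge\Box D$ by (A7). This
implies $\Box C$, by necessitation of the displayed formula and (A1). Finally, $\exists
x\;x\pr(p\to\top)$ is derivable by necessitation. \qed

We can read $L$ as an ordinary first-order language. Letters are nullary predicates, and
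an outermost proof assertion $x\pr S(\vec y)$ is an atomic formula $R_S(x,\vec y)$, with
one predicate symbol for each skeleton. Any first-order derivation can be reproduced by
(A0), after its variables are renamed to avoid those bound inside the skeletons. Thus
$\vdash_F$ is a first-order theory in a countable signature, and we may argue about its
models.

If $e\pr S(\vec d)$ holds in a model and $S\in\Sk$, we call $(S,\vec d)$ a {\em
description} of $e$. We call $S$ the {\em shape} of $e$, and the members of $\vec d$ its
{\em children}.

\begin{lem}\label{MODELS}
In every model of $\vdash_F$:
\begin{enumerate}
\item[\rm(a)] each element has at most one description;
\item[\rm(b)] infinitely many elements have no description;
\item[\rm(c)] the set of elements with a given description is empty or infinite;
\item[\rm(d)] the child relation has no finite cycles.
\end{enumerate}
\end{lem}
\proof Let $S,S'$ be distinct members of $\Sk\cup\{\Theta\}$. Then $U(S(\vec y),S'(\vec
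z))$ is either $\bot$ or $p\doteq H$, where $p$ and the skeleton of $H$ form a critical
pair. (The formula $\Theta$ differs from each member of $\Sk$ in its first symbol.) By
(A2) and (A4),
$$
\vdash_F\neg\,(x\pr S(\vec y)\wedge x\pr S'(\vec z)).
$$
The same axioms show that $x\pr S(\vec y)\wedge x\pr S(\vec z)$ implies $\vec y=\vec z$.
This proves (a) and shows that proofs of $\Theta$ have no description. Since $\Box\Theta$
is derivable, (A6) gives (b). Item (c) is (A6), and (d) is (A5). \qed

By (a), we can extend the theory by definitions of a predicate $P_S$ and functions
$r_{S,1},\ldots,r_{S,k}$ for each $S\in\Sk$ with $k$ holes:
$$
P_S(x)\leftrightarrow\exists\vec y\;x\pr S(\vec y),\qquad
r_{S,i}(x)=\left\{\begin{array}{ll} y_i,&\mbox{if }x\pr S(\vec y),\\
x,&\mbox{if }\neg P_S(x).\end{array}\right.
$$
These functions are {\em references} in the sense of \cite{KruTCS}, \cite{Kru17}: they
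recover a part of the conclusion from a proof. A formula with the new symbols abbreviates
the formula of $L$ obtained by eliminating them. The latter is determined up to
equivalence. By Lemma \ref{NEC} and (A1), it remains so when $\Box$ is put in front of
it.

A {\em reference atom} is $P_S(t)$ or $t=t'$, where $t,t'$ are built from variables by
references. A formula is {\em $m$-normal} if it is a Boolean combination of modal
formulas and of reference atoms that involve only skeletons $S$ with $|S|<m$.

\begin{lem}\label{BOX}
If $N$ is $m$-normal, then $\Box N$ is equivalent to an $m$-normal formula with no new
free variables.
\end{lem}
\proof Call $G$ {\em stable} if $\vdash_F G\to\Box G$. By Lemma \ref{NEC} and (A1),
stable formulas are closed under equivalence, $\wedge$, $\vee$ and $\exists$. For the
last, use $\vdash_F\Box G\to\Box\exists y\,G$. The formula $x=y$ is stable by
$\Box(x=x)$ and the equality axioms. The formulas $x\ne y$, $x\pr S(\vec y)$ and $\neg
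P_S(x)$ are stable by (A7). Hence so are $P_S(x)$ and $r_{S,i}(x)=y$. Naming the values
of all subterms by existentially quantified variables, we see that every reference atom
and its negation are stable.

Let $D_1,\ldots,D_l$ be all conjunctions that contain, for each reference atom of $N$,
either that atom or its negation. For each $j$ there is a modal formula $M_j$ such that
$D_j\to(N\leftrightarrow M_j)$ is a tautology. Since $D_j$ is stable, $\vdash_F
D_j\to(\Box N\leftrightarrow\Box M_j)$. So $\Box N$ is equivalent to
$\bigvee_j(D_j\wedge\Box M_j)$. \qed

For example, $\Box(y\pr p)$ is equivalent to $y\pr p\vee\Box\bot$.

The next lemma is the main step. We transfer a witness from one model to another by
copying a finite part of its descendants. Each copied proof must have a provable
conclusion, and this depends on further descendants. The process stops because only
those of shorter shape matter.

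\begin{lem}\label{ELIM}
Suppose that for every $S\in\Sk$ with $|S|<m$ the formula $\Box S(\vec y)$, with distinct
variables $\vec y$, is equivalent to an $|S|$-normal formula $B_S(\vec y)$. Then for
every $m$-normal $N(x,\vec z)$ the formula $\exists x\,N$ is equivalent to an $m$-normal
formula with free variables among $\vec z$.
\end{lem}
\proof In this proof we consider only descriptions and symbols with $|S|<m$. An element
without such a description is called {\em blank}.

Let ${\cal M},{\cal N}$ be models of $\vdash_F$. Let $\vec a$ in ${\cal M}$ and $\vec b$
in ${\cal N}$ satisfy the same $m$-normal formulas. The tuples may be empty, and in any
case the models agree on modal formulas. Assume ${\cal M}\models N(c,\vec a)$. As
$m$-normal formulas are closed under Boolean connectives, by compactness it suffices to
prove ${\cal N}\models\exists x\,N(x,\vec b)$. Passing to an elementary extension, we may
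assume that ${\cal N}$ is $\aleph_1$-saturated. Then each infinite set definable in
${\cal N}$ with parameters is uncountable.

Let $A$ be the closure of $\vec a$ under references. It is at most countable. The map
$h\colon t(\vec a)\mapsto t(\vec b)$ is well defined and injective on $A$. It commutes
with references and preserves each $P_S$ and its negation.

For an $m$-normal formula $K$ and a tuple $\vec d$ in ${\cal M}$, let $\Val(K,\vec d)$ be
the finite set of values at $\vec d$ of all terms and subterms in the reference atoms of
$K$. Let $X$ be the least subset of ${\cal M}$ such that
\begin{enumerate}
\item[(i)] $X$ contains the non-blank elements of $\Val(N,(c,\vec a))$;

\item[(ii)] if $e\in X$ has the description $(S,\vec d)$, then $X$ contains every element
of $\Val(B_S,\vec d)$ that has a shape shorter than $S$.
\end{enumerate}
In (ii) each element contributes finitely many elements, all of strictly shorter shape.
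So $X$ is finite. Let $Y$ consist of $A$, $X$, the children of the elements of $X$, and
$c$. The set $Y\setminus A$ is finite.

Call an injective partial map $g$ from $Y$ to ${\cal N}$ {\em good} if it extends $h$ and
every $e$ in its domain satisfies the following. If $e\in A\cup X$ and $e$ has a
description $(S,\vec d)$, then $g$ is defined on $\vec d$ and $g(e)$ has the description
$(S,g(\vec d))$. Otherwise $g(e)$ is blank. The map $h$ is good.

\smallskip\noindent{\em Claim.} Let $g$ be good and defined on $\vec d$, and let $K$ be
$m$-normal. Suppose that $X$ contains every element of $\Val(K,\vec d)$ whose shape is
involved in a reference atom of $K$. Then ${\cal M}\models K(\vec d)$ iff ${\cal
N}\models K(g(\vec d))$.

\smallskip
We show by induction on the terms $t$ of $K$ that $g$ is defined on $e=t(\vec d)$ and
that $g(e)=t(g(\vec d))$. This holds for variables. Suppose that it holds for $t$, and
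let $S$ be involved in a reference atom of $K$. If $P_S(e)$ holds, then $e\in X$. So
$P_S(g(e))$ holds, and $g$ sends $r_{S,i}(e)$ to $r_{S,i}(g(e))$. If $P_S(e)$ fails, then
$P_S(g(e))$ fails too, because $g(e)$ is blank or has the shape of $e$. In this case
$r_{S,i}$ fixes both $e$ and $g(e)$. This completes the induction and shows that the
atoms $P_S(t)$ keep their truth values. Equations keep them because $g$ is injective, and
modal formulas keep them by assumption. The claim is proved.

\smallskip
We extend $h$ to a good map defined on all of $Y$. First send the elements of
$Y\setminus(A\cup X)$ to distinct blank elements outside $h(A)$. This is possible by
Lemma \ref{MODELS}(b) and saturation. Then treat the elements of $X\setminus A$ one at a
time, each after its children. Such an order exists by Lemma \ref{MODELS}(d).

Let $g$ be the good map built so far, and let the next element $e$ have the description
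$(S,\vec d)$. Then ${\cal M}\models\Box S(\vec d)$, so ${\cal M}\models B_S(\vec d)$. The
formula $B_S$ is $|S|$-normal, so by (ii) the claim applies to it. Hence ${\cal N}\models
B_S(g(\vec d))$, and some element of ${\cal N}$ has the description $(S,g(\vec d))$. By
Lemma \ref{MODELS}(c) and saturation, uncountably many elements have it. Send $e$ to one
of them outside the range of $g$. The extended map is good.

By (i), the claim applies to the final map $g$ and the formula $N$. It gives ${\cal
N}\models N(g(c),\vec b)$. \qed

\noindent{\it Proof of Theorem \ref{NORMAL}.} We show by induction on $m$ that every
formula $G$ whose skeleton belongs to $\Sk$ and has length $m$ is equivalent to an
$m$-normal formula with no new free variables.

For $\bot$, letters and equations there is nothing to prove, and for implications the
induction hypothesis suffices. If $G$ is $x\pr S(\vec y)$, then $S\in\Sk$, $|S|<m$, and
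$G$ is equivalent to $P_S(x)\wedge\bigwedge_i r_{S,i}(x)=y_i$. Let $G=\forall x\,H$. By
the induction hypothesis $H$ is equivalent to an $m$-normal formula $N$. Also, each
$S(\vec y)$ with $S\in\Sk$ and $|S|<m$ is equivalent to an $|S|$-normal formula. By Lemma
\ref{BOX}, so is $\Box S(\vec y)$. Thus Lemma \ref{ELIM} applies to $\exists x\,\neg N$.

In particular, $F$ is equivalent to a normal formula without free variables, that is, to
a modal formula. The axioms of $\GLq$ form a decidable set, so such a formula can be
found by enumerating derivations. \qed

\section{Completeness}
\begin{theo}\label{COMPLETE}
A formula $F$ of $L$ is valid iff $\Sq\vdash F$. It is provably valid iff $\Sq\vdash\Box
F$.
\end{theo}

It remains to deal with the interpretations that violate $\Gamma_F$. For a closed formula
$F$ and a critical pair $(p,T)$ put
$$
F_{p,T}:=\forall\vec z\;F[T(\vec z)/p],
$$
where $\vec z$ is a list of distinct new variables. This closed formula has fewer
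distinct letters than $F$.

\begin{lem}\label{REDUCE}
Let $F$ be closed.
\begin{enumerate}
\item[\rm(a)] $\GLq\vdash M_F\wedge\bigwedge_{(p,T)}F_{p,T}\to F$.

\item[\rm(b)] $F$ is valid iff $\Sol\vdash M_F$ and all the formulas $F_{p,T}$ are valid.
\end{enumerate}
\end{lem}
\proof (a) By Theorem \ref{NORMAL}, $\Gamma_F\wedge M_F$ implies $F$. By (A3) and the
symmetry of $\doteq$, the formula $\exists\vec z\,(p\doteq T(\vec z))\wedge F_{p,T}$
implies $F$. The negation of $\Gamma_F$ is equivalent to the disjunction of the formulas
$\exists\vec z\,(p\doteq T(\vec z))$, so these cases are exhaustive.

(b) The implication from right to left follows from (a) and soundness. Let $F$ be valid.
Given $\sigma$ and $\vec n$, let $\sigma'$ send $p$ to $T(\vec n)^\sigma$ and agree with
$\sigma$ on the other letters. The sentence $F[T(\vec n)/p]^\sigma$ is literally
$F^{\sigma'}$, so it is true. By Lemma \ref{SYNTAX}(b), $F_{p,T}$ is valid.

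Suppose that $\Sol\not\vdash M_F$. By Solovay's theorem, $M_F^\tau$ is false for some
interpretation $\tau$. For the letters $p$ of $F$ choose distinct variables $w_p$ that
occur neither in $F$ nor in $\Theta$, and put
$$
p^\sigma:=\forall w_p\;p^\tau .
$$
The quantifier is vacuous, so $p^\sigma$ and $p^\tau$ are provably equivalent. By the
derivability conditions, $M_F^\sigma$ is false too. For a critical pair $(p,T)$, no
sentence $T(\vec n)^\sigma$ begins with $\forall w_p$. So $\Gamma_F^\sigma$ is true. By
Theorems \ref{SOUND} and \ref{NORMAL}, $F^\sigma$ is false, a contradiction. \qed

\noindent{\it Proof of Theorem \ref{COMPLETE}.} Soundness is Theorem \ref{SOUND}. Let $F$
be valid. Passing to the universal closure, we may assume that $F$ is closed. We use
induction on the number of distinct letters in $F$. By Lemma \ref{REDUCE}(b), $\Sol\vdash
M_F$, so $\Sq\vdash M_F$. The formulas $F_{p,T}$, if there are any, are valid, so they
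are derivable in $\Sq$ by the induction hypothesis. Lemma \ref{REDUCE}(a) gives
$\Sq\vdash F$. The second statement is the first one applied to $\Box F$. \qed

\begin{cor}\label{DECIDABLE}
The set of valid formulas of $L$ and the set of provably valid formulas of $L$ are
decidable.
\end{cor}
\proof Take the universal closure and apply Lemma \ref{REDUCE}(b) recursively. Each call
computes $M_F$, tests it in $\Sol$, and makes finitely many calls on formulas with fewer
letters. For provable validity start with $\Box F$. \qed

\begin{cor}
Every closed formula of $L$ without letters is equivalent in $\GLq$ to a Boolean
combination of the formulas $\Box^n\bot$.
\end{cor}
\proof Here $\Gamma_F=\top$ and $M_F$ has no letters. Every letterless modal formula is
equivalent in $\GL$ to such a combination (see \cite{Boo}). \qed

\section{Sharpness}
Let $\app$ be any primitive recursive function for which $\PA$ proves the sharpness
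condition: for all $x,y$ and all sentences $\beta$,
\begin{equation}\label{APP}
\Prf(\app(x,y),\#\beta)\leftrightarrow
\exists\alpha\,\bigl(\Prf(x,\#(\alpha\to\beta))\wedge\Prf(y,\#\alpha)\bigr).
\end{equation}
For instance, $\app$ may join the two derivations and append the conclusion when {\em
Modus ponens} applies, and return a number that codes no derivation otherwise. Let
$L^{\rm app}$ extend $L$ by terms built from proof variables with a binary operation
$\cdot$. We extend Definition \ref{INTERP} by reading $\cdot$ as $\app$. Items (a) and
(b) of Lemma \ref{SYNTAX} keep their proofs.

\begin{theo}\label{SHARP}
The set of valid closed formulas of $L^{\rm app}$ without letters is not recursively
enumerable.
\end{theo}

The {\em diagonalizable algebra} of $\PA$ consists of the arithmetical sentences modulo
provable equivalence, with the operations $\bot$, $\to$ and
$\alpha\mapsto\Prov(\#\alpha)$. Shavrukov \cite{Sha} proved that its first-order theory
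is undecidable. This theory is complete, so it is not recursively enumerable. We
interpret it in $L^{\rm app}$.

\proof Say that a number {\em names} a sentence $\alpha$ if it is a proof of
$\alpha\to\top$. Every sentence has a name, and a number names at most one sentence. Let
$\nu(x)$ and $\iota(x,y,z)$ be the primitive recursive conditions ``$x$ is a name'' and
``$x,y,z$ name $\alpha$, $\beta$, $\alpha\to\beta$ for some $\alpha,\beta$''. Put
$$
\begin{array}{rcl}
\Th(x)&:=&\exists u\;[x\cdot u]\pr\top,\\[3pt]
I(x,y,z)&:=&\exists u\,\exists w\,\bigl([x\cdot u]\pr\top\wedge[z\cdot w]\pr\top\wedge
[y\cdot(w\cdot u)]\pr\top\bigr).
\end{array}
$$
These formulas have no letters, and we identify them with their translations. By
(\ref{APP}), provably in $\PA$, $\Th(x)$ says that $x$ names a provable sentence.
Likewise, the matrix of $I$ says that $u$, $w$, $w\cdot u$ prove the sentences named by
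$x$, $z$, $y$ respectively. By (\ref{APP}) and (\ref{PRF}), $I(x,y,z)$ is provably
equivalent to $\iota(x,y,z)\wedge\Th(x)\wedge\Th(z)$. Under $\Box\bot$ all sentences are
provable. Therefore $\PA$ proves
$$
\Th\to\nu,\qquad \nu\wedge\Box\bot\to\Th,\qquad I\to\iota,\qquad\iota\wedge\Box\bot\to I.
$$
Define
$$
\Name(x):=\Box(\Box\bot\to\Th(x)),\qquad\Imp(x,y,z):=\Box(\Box\bot\to I(x,y,z)).
$$
If $\nu(n)$ is true, then it is provable, so $\Name(n)$ is true. If $\nu(n)$ is false,
then $\PA\vdash\neg\Th(n)$. The truth of $\Name(n)$ would then give
$\PA\vdash\neg\Box\bot$, contrary to the second incompleteness theorem. So $\Name$
defines $\nu$ in the standard model. In the same way $\Imp$ defines $\iota$.

Two names $x,y$ name provably equivalent sentences iff
$$
\exists z\,\exists z'\,\bigl(\Imp(x,y,z)\wedge\Imp(y,x,z')\wedge\Th(z)\wedge\Th(z')\bigr).
$$
The classes of this relation are the elements of the algebra. On representatives,
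implication is given by $\Imp$, and the constant $\bot$ by $z\pr(\bot\to\top)$. The
provability operation is given by $z\pr(\Th(x)\to\top)$. Indeed, if $n$ names $\alpha$,
then for $x=n$ this formula defines the names of the sentence $\Th(n)$, and
$\PA\vdash\Th(n)\leftrightarrow\Prov(\#\alpha)$.

Thus each first-order sentence about the algebra translates effectively into a closed
letterless formula of $L^{\rm app}$ that is valid iff the sentence is true in the
algebra. \qed

{\bf Comment.} A simple argument shows that the injective property cannot be dropped from
Corollary \ref{DECIDABLE}. Replace $\Prf$ by its multi-conclusion version, in which a
proof is a finite set of derivations. Every $x$ then defines a finite directed graph: $y$
is a vertex iff $x\pr(y=y)$, and a pair of vertices $(y,z)$ is an edge iff
$x\pr(y=z\to\top)$. All finite directed graphs arise in this way, up to isomorphism. So
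truth in all finite directed graphs reduces to validity in $L$. By Trakhtenbrot's theorem
\cite{Tra}, validity for this predicate is not recursively enumerable.

\begin{thebibliography}{99}
\bibitem{Art94} S.~Artemov. Logic of proofs. {\em Annals of Pure and Applied Logic},
67:29--59, 1994.

\bibitem{ArtBSL} S.~Artemov. Explicit provability and constructive semantics. {\em
Bulletin of Symbolic Logic}, 7(1):1--36, 2001.

\bibitem{ArtEMJ} S.~Artemov. Epistemic modeling with justifications. arXiv:1703.07028,
2017.

\bibitem{ArtStr} S.~Artemov, T.~Strassen. The logic of the G\"odel proof predicate. In
{\em Computational Logic and Proof Theory}, LNCS 713, pp.~71--82. Springer, 1993.

\bibitem{Boo} G.~Boolos. {\em The Logic of Provability}. Cambridge University Press,
1993.

\bibitem{KruAPAL} V.~N.~Krupski. The single-conclusion proof logic and inference rules
specification. {\em Annals of Pure and Applied Logic}, 113:181--206, 2002.

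\bibitem{KruTCS} V.~N.~Krupski. Referential logic of proofs. {\em Theoretical Computer
Science}, 357:143--166, 2006.

\bibitem{Kru17} V.~N.~Krupski. On the sharpness and the injective property of basic
justification models. arXiv preprint, September 2017.

\bibitem{Mal} A.~I.~Mal'cev. Axiomatizable classes of locally free algebras of various
types. In {\em The Metamathematics of Algebraic Systems}, pp.~262--281. North-Holland,
1971.

\bibitem{Sha} V.~Yu.~Shavrukov. Undecidability in diagonalizable algebras. {\em Journal
of Symbolic Logic}, 62(1):79--116, 1997.

\bibitem{Sol} R.~M.~Solovay. Provability interpretations of modal logic. {\em Israel
Journal of Mathematics}, 25:287--304, 1976.

\bibitem{Tra} B.~A.~Trakhtenbrot. The impossibility of an algorithm for the decision
problem on finite classes. {\em Doklady Akademii Nauk SSSR}, 70, 1950.

\bibitem{Var} V.~A.~Vardanyan. Arithmetic complexity of predicate logics of provability
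and their fragments. {\em Soviet Mathematics Doklady}, 33, 1986.

\bibitem{Yav02} R.~E.~Yavorsky. Provability logics with quantifiers on proofs. {\em
Annals of Pure and Applied Logic}, 113:373--387, 2002.

\bibitem{Yav03} R.~E.~Yavorskii. On prenex fragment of provability logic with quantifiers
on proofs. {\em Proceedings of the Steklov Institute of Mathematics}, 242:112--124, 2003.

\bibitem{Yav05} R.~Yavorskiy. On Kripke-style semantics for the provability logic of
G\"odel's proof predicate with quantifiers on proofs. {\em Journal of Logic and
Computation}, 15(4):539--549, 2005.
\end{thebibliography}

\end{document}
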